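# UNLIMITED SAMPLING OF PERIODIC SPARSE SIGNALS AT A FIXED BIT DEPTH AND ALMOST EVERY RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bhandari, Krahmer and Raskar [1] showed that low-pass filtered spikes of amplitude $\beta$ can be recovered from about $7\beta/\lambda$ exact samples of a modulo analog-to-digital converter (ADC) with threshold $\lambda$. The precision that their decoder needs grows with $\beta/\lambda$, so a given converter still has a limited range. We remove this limit for real periodic signals with $M$ harmonics. For almost every sampling period, $\max\{N_0,M\log(2\beta/\lambda)\}$ consecutive samples of $O(\log 2M)$ bits each determine every such signal, up to an offset in $2\lambda\mathbb Z$ and an error proportional to the noise. Neither the bit depth nor $N_0$ depends on $\beta$, and the noise may be adversarial. If the kernel passes the first $2K$ harmonics, then $K$ separated spikes above the noise floor are recovered stably. With known random dither, one bit per sample and $O(\log(\beta/\lambda))$ samples suffice with high probability, for fixed $M$ and accuracy. The logarithmic growth is optimal. The results are asymptotic: the constants are large and $N_0$ is not explicit.

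**Index Terms**— Diophantine approximation, finite rate of innovation, modulo sampling, quantization, reverse Minkowski inequality.

## 1. INTRODUCTION

### 1.1. Modulo Sampling of Sparse Signals with Exact Data

Let $s_K$ be a $\tau$-periodic train of $K$ spikes with real amplitudes $c_k$ and locations $t_k$. A real low-pass kernel $\psi$ that passes $M$ harmonics turns it into

$$g(t)=(s_K*\psi)(t)=\sum_{|j|\le M}\hat\psi_j\hat s_j\,e^{2\pi \mathrm ijt/\tau},\qquad \hat s_j=\sum_{k=0}^{K-1}c_ku_k^j,\quad u_k=e^{-2\pi \mathrm it_k/\tau}.\tag{1}$$

This is the standard model of sampling at a finite rate of innovation [2]. Thus $g$ lies in the space $\mathcal T_M$ of real trigonometric polynomials of degree at most $M$.

In unlimited sampling [3], the ADC applies the map $\mathcal M_\lambda$, which reduces its input modulo $2\lambda$ into $[-\lambda,\lambda)$. It records

$$y_n=\mathcal M_\lambda\big(g(nT)+e_n\big),\qquad n=0,\dots,N-1,\tag{2}$$

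where $e_n$ collects noise and quantization error. We assume $\|g\|_\infty\le\beta$ with $\beta\ge\lambda$, and call $\beta/\lambda$ the dynamic range.

For exact, oversampled data, the condition given in [1] is $N\ge 2K+1+7\beta/\lambda$. Its authors suggest that this can be sharpened. Later Fourier-domain methods [4, 5] use a number of samples proportional to the number of folds, which again grows linearly in $\beta/\lambda$. Uniqueness without an amplitude bound holds on suitable uniform grids [6, 7], and for sinusoids measured with two incommensurable thresholds [8]. These guarantees concern exact data.

### 1.2. Modulo Sampling of Sparse Signals with Finite Precision

A physical converter has a fixed threshold, a fixed clock and a fixed number of bits. The basic question is whether such a device has unlimited range, and how long it must observe the signal. The question is most pressing in the calibration problem that motivates [1], where the input is large and $\psi$ is unknown.

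For general bandlimited functions, Romero and Shafkulovska [9] proved that uniform modulo sampling is unstable without an energy bound. Their stability constants depend on that bound. The existing decoders each pay for dynamic range in some way:

- Finite differences [1, 3] amplify the noise by a power of $\beta/\lambda$.
- Linear prediction [10, 11] must be started from unfolded samples.
- Two-channel designs use a bit depth that grows with the dynamic range [12].

With independent random measurement vectors, a periodic one-bit quantizer achieves exponential accuracy [13]. Uniform samples, however, offer only one free parameter, $T$. We know of no earlier guarantee for them that combines a fixed noise level with logarithmically many samples.

### 1.3. Our Contribution

For the periodic model (1) and almost every $T$, we prove the following.

1) **Fixed bit depth.** There is a noise level $(2M)^{-O(1)}\lambda$, independent of $\beta$, below which $\max\{N_0,M\log(2\beta/\lambda)\}$ samples stably determine every $g\in\mathcal T_M$ bounded by $\beta$, up to an offset (Theorem 3). The kernel need not be known, so this covers calibration and any other periodic input to the filter.

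2) **Spikes.** If the kernel is known and $\hat\psi_1,\dots,\hat\psi_{2K}\ne0$, separated spikes above the noise floor are recovered with error bounds independent of the dynamic range (Theorem 4). For $M=2K$ and large $\beta$, the total number of bits is optimal up to a factor $O(\log 2K)$.

3) **One bit.** With known random dither, the signs of logarithmically many modulo samples determine $g$ to any fixed accuracy, up to an offset and with high probability (Theorem 5).

All three follow from one fact (Theorem 2). For almost every $T$, the samples of a trigonometric polynomial with large oscillation $D$ cannot stay within a small *constant* mean-square distance of the integers for more than $O(\log D)$ steps.

## 2. UNFOLDING BY INTEGER FILTERS

We first recall the local theorem of [1] and explain why its method cannot reach this goal.

**Theorem 1** (Bhandari, Krahmer and Raskar [1]). *Suppose that $g$ is bandlimited to $[-\pi,\pi]$ and bounded by $\beta$, and that $T\le 1/(2\pi e)$. Then $N'+7\beta/\lambda$ consecutive exact modulo samples determine $N'$ consecutive samples of $g$, up to a common offset in $2\lambda\mathbb Z$.*

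The proof applies an integer filter $p$, namely a finite difference. It uses the identity $\mathcal M_\lambda(p*y)=p*(g+e)$, valid when the right side is smaller than $\lambda$ in modulus. Put $\theta=2\pi T/\tau$. To guarantee the identity for all signals and all errors $|e_n|\le\eta$, one needs

$$\|p\|_1\le r:=\lfloor\lambda/\eta\rfloor\qquad\text{and}\qquad |p(e^{\mathrm i\theta})|\le\lambda/\beta .$$

At most $(2N+1)^r$ filters of length $N$ meet the first condition. For each nonzero one, the Turán–Nazarov inequality [14] shows that $\{\theta:|p(e^{\mathrm i\theta})|\le\delta\}$ has measure $O(\delta^{1/r})$. By the Borel–Cantelli lemma, for almost every $\theta$ and large $\beta$, the second condition then forces

$$N\ge(\beta/\lambda)^{1/(r^2+2r)}.$$

So at a fixed noise level, every such filter needs polynomially many samples. Pisot's classical theorem on powers close to integers [15] has a related limitation: the distance it tolerates shrinks as the amplitude grows.

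## 3. UNLIMITED SAMPLING AT A FIXED BIT DEPTH

In the proofs we scale so that $2\lambda=1$ and $\tau=2\pi$. The samples are then $g(n\theta)$, and we may assume $\theta\in(0,2\pi)$. We write $\|h\|$ for the root mean square of $h$ over a period, $h^\circ=h-\hat h_0$ for its oscillating part, and $\langle x\rangle$ for the distance from $x$ to $\mathbb Z$. Two signals with difference $h$ are told apart by

$$\mathsf d_N(h)=\Big(\frac1N\sum_{n=0}^{N-1}\langle h(n\theta)\rangle^2\Big)^{1/2}.$$

Fix integers $M,A\ge1$ and put $D=D_N=e^{AN/M}$. The parameter $A$ trades samples against bits. Our strategy is

$$\text{no dense sublattice}\ \longrightarrow\ \text{few false fold patterns}\ \longrightarrow\ \text{none, for almost every }\theta .$$

In the last step, a false pattern persists only on a $\theta$-interval of length about $1/D$, while a single count covers an interval of length $D^{-2/3}$. A crude count is therefore enough. This use of multiplicity is in the spirit of Sarnak and Xue [16].

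### 3.1. Small Values of Integer Polynomials

For $F\in\mathbb Z[x]$ with leading coefficient $f$ and roots $\alpha_i$, let $\mu(F)=\log|f|+\sum_i\log^+|\alpha_i|$ be its logarithmic Mahler measure. It is nonnegative and additive over products. Put $\xi_i=\alpha_i$ if $|\alpha_i|\le1$, and $\xi_i=1/\bar\alpha_i$ otherwise. The first lemma is a form of the energy inequality behind the equidistribution of algebraic numbers [17].

**Lemma 1.** *Let $F\in\mathbb Z[x]$ have degree $n\ge1$ and simple roots. For $0<\delta\le\frac12$, put $E=\sum_{k\ge1}k^{-1}(1-\delta)^k|\sum_i\xi_i^k|^2$. Then*

$$E+\sum_{i\ne l}\log^+\frac{\delta}{|\alpha_i-\alpha_l|}\le 2n\mu(F)+n\log\frac1\delta+2\delta n^2 .$$

*Proof.* With $r=1-\delta$, we have $E=-\sum_{i,l}\log|1-r\xi_i\bar\xi_l|$. For $|\zeta|\le1$, both $|1-r\zeta|\ge\delta$ and $|1-r\zeta|\ge r|1-\zeta|$ hold. Moreover,

$$|1-\xi_i\bar\xi_l|\ge\chi_{il}:=\frac{|\alpha_i-\alpha_l|}{\max(1,|\alpha_i|)\max(1,|\alpha_l|)} .$$

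Each diagonal term is thus at most $\log(1/\delta)$. Each other term is at most $2\delta-\log\chi_{il}-\log^+(\delta/\chi_{il})$. To finish, note that $\chi_{il}\le|\alpha_i-\alpha_l|$ and

$$\prod_{i\ne l}\chi_{il}=|\operatorname{disc}F|\,e^{-(2n-2)\mu(F)}\ge e^{-2n\mu(F)}.\qquad\square$$

The next bound must be linear in the degree, since an extra logarithm would spoil the result. As in Sprindžuk's method [18], we play polynomials with nearby roots against each other. Using many of them at once removes the logarithm.

**Lemma 2.** *Fix $\mu_0\ge1$. For almost every $\theta$, all but finitely many nonconstant irreducible $Q\in\mathbb Z[x]$ with $\mu(Q)\le\mu_0$ satisfy*

$$\sum_{j=1}^M\log|Q(e^{\mathrm ij\theta})|\ge-50\mu_0(3+\log M)\deg Q .$$

*Proof.* There are finitely many such $Q$ of each degree $\ell$. We may therefore take $\ell$ large and the leading coefficients positive. We may also restrict $\theta$ to a compact interval on which the points $e^{\mathrm ij\theta}$, $1\le j\le M$, are distinct.

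Put $b_0=\lceil(2M+20)\log\ell\rceil$ and $X=24\mu_0\ell$. For an integer $b\ge b_0$, let $q_j(b)$ be the number of roots of $Q$ within $e^{-b}$ of $e^{\mathrm ij\theta}$. We claim that for almost every $\theta$, all large $\ell$ and all such $Q$,

$$\sum_j q_j(b)^2\le X/b\qquad(b\ge b_0).\tag{3}$$

Fix $\ell$, $b$ and an interval $I$ of length at most $e^{-b/2}$. Suppose that $\ell$ distinct polynomials each violate (3) somewhere in $I$, all with the same vector $(q_j)$. Their product has degree $\ell^2$, simple roots, and $\mu\le\ell\mu_0$. At least $\frac12\ell^2\sum_jq_j^2$ ordered pairs of its roots are within $(M+2)e^{-b/2}$ of each other.

Apply Lemma 1 to the product with $\delta=\ell^{-2}$. Each of these pairs contributes at least $b/4$, so

$$\tfrac18 b\,\ell^2\sum_jq_j^2\le2\mu_0\ell^3+2\ell^2\log\ell+2\ell^2\le3\mu_0\ell^3 .$$

This contradicts the violation of (3). Hence fewer than $\ell(\ell+1)^M$ polynomials violate (3) in $I$.

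A violation requires a root within $e^{-b}$ of some $e^{\mathrm ij\theta}$, so each polynomial accounts for measure $O(\ell e^{-b})$. Summing over $O(e^{b/2})$ intervals and then over $b\ge b_0$ gives measure $O(\ell^{-8})$. The Borel–Cantelli lemma proves the claim.

Now assume (3), and take $\delta=e^{-b_0}/\ell$ and $r=1-\delta$. For $|w|=1$,

$$\log|Q(w)|=\mu(Q)+\sum_i\log|1-\bar w\xi_i| .$$

Lemma 1, applied to $Q$, gives $E=O(\ell\log\ell)$. Expanding the logarithm and using Cauchy–Schwarz,

$$\Big|\sum_i\log|1-r\bar w\xi_i|\Big|\le\sqrt{E\log(1/\delta)}=o(\ell).$$

We also have $|1-r\bar w\xi_i|\le|1-\bar w\xi_i|+\delta$ and $|1-\bar w\xi_i|\ge\frac12\min(1,|w-\alpha_i|)$. Therefore

$$-\log|Q(w)|\le o(\ell)+\sum_i\log\Big(1+\frac{2\delta}{\min(1,|w-\alpha_i|)}\Big).$$

A root farther than $e^{-b_0}$ from $w$ contributes at most $2/\ell$. A root at distance $\varrho\le e^{-b_0}$ contributes at most $\log(2e^{-b_0}/\varrho)$, which is at most twice the number of integers $b\ge b_0$ with $\varrho\le e^{-b}$.

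By (3), $\sum_jq_j(b)\le\min(\sqrt{MX/b},X/b)$, and this sum vanishes for $b>X$. Splitting the range of $b$ at $X/M$ gives

$$-\sum_j\log|Q(e^{\mathrm ij\theta})|\le o(\ell)+2\sum_{b\ge b_0}\sum_jq_j(b)\le o(\ell)+2X(3+\log M).\qquad\square$$

### 3.2. Counting Fold Patterns

Let $V_n$ be the $n\times4M$ matrix with rows indexed by $0\le k<n$ and columns

$$\cos jk\theta,\quad \sin jk\theta,\quad k\cos jk\theta,\quad k\sin jk\theta\qquad(1\le j\le M).$$

The last two kinds of column will absorb small changes of $\theta$. For irrational $\theta/\pi$, the square matrix $V_{4M}$ is invertible, being equivalent to a confluent Vandermonde matrix. Define a Euclidean norm on $\mathbb R^n$ by

$$\|x\|_{n,R}^2=\min_{v}\big(|x-V_nv|^2+R^{-2}|v|^2\big)=x^\top(I+R^2V_nV_n^\top)^{-1}x .$$

For a subgroup $H\subset\mathbb Z^n$, let $\det_{n,R}H$ be its covolume in its span for this norm. Let $\det_2H\ge1$ be the usual covolume. The zero lattice has determinant one, and quotients carry the quotient norm. In this subsection, $O(\cdot)$ and $o(\cdot)$ may depend on $\theta,M,A$.

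For $N/2\le n\le N$ and $R\le ND$, we have two lower bounds. Since $\det(I+R^2V_nV_n^\top)^{1/2}\le D^{4M}N^{O(1)}$,

$$\det\nolimits_{n,R}H\ge e^{-4AN}N^{-O(1)}\det\nolimits_2H.\tag{4}$$

Next, the norm dominates the distance to the range of $V_n$. Let $Y$ be a basis matrix of $H$, and let $Z$ be any square submatrix of $[\,Y\ V_n\,]$ that uses all its columns. The Cauchy–Binet formula gives

$$\det\nolimits_{n,R}H\ge\frac{\operatorname{vol}[\,Y\ V_n\,]}{\operatorname{vol}V_n}\ge N^{-O(1)}|\det Z|.\tag{5}$$

Put $a=2800A(3+\log M)$ and $\kappa=e^{-2a}$. Let $\Gamma\subset\mathbb Z^N$ minimize $\kappa^{-\operatorname{rank}\Gamma}\det_{N,D}\Gamma$ over all subgroups. A minimizer exists because only finitely many subgroups have determinant below a given bound. It is primitive, and minimality gives two properties:

- **(P1)** Every rank-$k$ quotient lattice of $\Gamma$ has determinant at most $\kappa^k$.
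- **(P2)** Every rank-$k$ sublattice of $\mathbb Z^N/\Gamma$ has determinant at least $\kappa^k$.

**Lemma 3.** *For almost every $\theta$, $\det_{N,D}\Gamma\ge e^{-o(N)}$ and $\operatorname{rank}\Gamma=o(N)$.*

*Proof.* Assume that $e^{\mathrm i\theta}$ is transcendental and that Lemma 2 holds with $\mu_0=14A$.

*Step 1: the windows of $\Gamma$ span a small space.* For $n\ge N/2$ and $t+n\le N$, let $W_{t,n}x=(x_t,\dots,x_{t+n-1})$. We have $W_{t,n}V_Nv=V_nv'$ for some $v'$ with $|v'|\le(1+t)|v|$. Hence $W_{t,n}$ is a contraction from $\|\cdot\|_{N,D}$ to $\|\cdot\|_{n,ND}$. Give $H(t,n)=\sum_{i=0}^tW_{i,n}\Gamma$ the latter norm.

By (P1), a rank-$k$ lattice that is the image of $\Gamma$ under a linear contraction has determinant at most $\kappa^k$. This applies to $H(0,n)$. It also applies to the projection of $H(i+1,n)$ orthogonal to $H(i,n)$. So passing from $H(i,n)$ to $H(i+1,n)$ multiplies the determinant by at most $\kappa^k$, where $k$ is the increase in rank. Consequently,

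$$\det H(t,n)\le\kappa^{\operatorname{rank}H(t,n)},\qquad \det H(t,n)\le\det H(0,n).\tag{6}$$

Comparison with (4) shows that all these ranks are at most $N/5$ for large $N$.

*Step 2: a recurrence.* Let $U(t,n)$ be the rational span of $H(t,n)$. Its dimension is nondecreasing in both arguments. Consider the pairs $(t,\lceil N/2\rceil+t)$ for $0\le t\le\lfloor N/5\rfloor+1$. Two consecutive pairs give the same dimension, so for some $t$ and some $n>N/2$,

$$\dim U(t,n-1)=\dim U(t+1,n)=:\ell\le N/5 .$$

Write $U=U(t,n)$ and $H=H(t,n)$. Deleting the last coordinate maps $U$ bijectively onto $U(t,n-1)$. Deleting the first coordinate maps $U$ into $U(t+1,n-1)=U(t,n-1)$. Hence there is an endomorphism $P$ of $U$ with $(Px)_k=x_{k+1}$ for $k\le n-2$.

Let $Q=\sum_i Q_ix^i$ be the primitive integer multiple of the characteristic polynomial of $P$. By the Cayley–Hamilton theorem, every $x\in U$ satisfies

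$$\sum_iQ_ix_{k+i}=0\qquad(0\le k<n-\ell).$$

By dimension, $U$ is the whole solution space.

*Step 3: the size of $Q$.* Identify vectors with polynomials. By Gauss's lemma, $U^\perp\cap\mathbb Z^n$ has the basis $Q,xQ,\dots,x^{n-\ell-1}Q$. Its usual determinant equals that of $U\cap\mathbb Z^n$, which is at most $\det_2H$. By (4) and (6), this is at most $e^{4AN}N^{O(1)}$.

Each Gram–Schmidt vector of this basis is $Q$ times a monic real polynomial. By Jensen's formula, its norm is at least $e^{\mu(Q)}$. Since $n-\ell\ge3N/10$, we obtain $\mu(Q)\le14A$ for large $N$.

Minkowski's theorem gives a nonzero integer multiple $F$ of $Q$ with degree below $n$ and $\|F\|_2=O(\sqrt N)$. By the Erdős–Turán theorem [19], a nonzero root of an integer polynomial $F$ has multiplicity at most $16\sqrt{\deg F\,\log\|F\|_1}$. So every irreducible factor of $Q$ other than $x$ occurs $o(N)$ times.

Apply Lemma 2 to the irreducible factors of $Q$. The factor $x$ has modulus one on the unit circle. The finitely many other exceptional factors do not vanish at $e^{\mathrm ij\theta}$, and each occurs $o(N)$ times. Therefore

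$$\prod_{j=1}^M|Q(e^{\mathrm ij\theta})|^4\ge e^{-a\ell-o(N)}.\tag{7}$$

*Step 4: a lower bound for $\det H$.* In (5), let $Z$ consist of the first $\ell+4M$ rows. For $0\le k<4M$, simultaneously replace row $\ell+k$ by $\sum_iQ_i\cdot(\text{row }k+i)$. This multiplies the determinant by $Q_\ell^{4M}$, which is bounded because $|Q_\ell|\le e^{\mu(Q)}$.

The new matrix is block triangular. Its upper left block is a nonsingular integer matrix, since a solution of the recurrence is determined by its first $\ell$ entries. Its lower right block is $V_{4M}G$, where $G$ describes the action of the filter $Q$ on the column sequences of $V_n$. The eigenvalues of $G$ are $Q(e^{\pm\mathrm ij\theta})$, each taken twice.

From (5)–(7) we get

$$e^{-2a\ell}\ge\det H\ge e^{-a\ell-o(N)}.$$

Hence $\ell=o(N)$ and $\det H\ge e^{-o(N)}$.

*Step 5: back to $\Gamma$.* Let $\Gamma_0$ be the kernel of $W_{0,n}$ on $\Gamma$. Its vectors vanish in the first $4M$ coordinates. Apply (5) with these rows, together with rows on which a basis matrix of $\Gamma_0$ is nonsingular. This gives $\det\Gamma_0\ge N^{-O(1)}$. By (6),

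$$\det\Gamma=\det\Gamma_0\,\det(\Gamma/\Gamma_0)\ge N^{-O(1)}\det H(0,n)\ge e^{-o(N)} .$$

The rank bound follows from $\det\Gamma\le\kappa^{\operatorname{rank}\Gamma}$. $\square$

To turn determinants into a count, we use a variant of the reverse Minkowski theorem of Regev and Stephens-Davidowitz [20]; see also [21]. The proof below is their variational argument. We use Pisier's position for the Voronoi cell, which avoids a logarithm of the dimension. Write $\rho_\sigma(\Lambda)=\sum_{x\in\Lambda}e^{-\pi|x|^2/\sigma^2}$, and let $\gamma$ be the measure on $\mathbb R^n$ with density $\sigma^{-n}e^{-\pi|x|^2/\sigma^2}$. We need two published facts about a symmetric convex body $\mathcal C\subset\mathbb R^n$.

- *Pisier* [22, Ch. 7]. If $\mathcal C$ has volume one, it has an image $\mathcal C'$ under $SL_n(\mathbb R)$ such that, for every $t\ge1$, at most $e^{Cn/t}$ translates of $t\mathcal C'$ cover the ball of radius $\sqrt n$. The constant $C$ is absolute.
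- *Cordero-Erausquin, Fradelizi and Maurey* [23]. For every symmetric matrix $S$, the function $t\mapsto\gamma(e^{tS}\mathcal C)$ is log-concave.

**Lemma 4.** *There is an absolute constant $C_1$ with the following property. If every sublattice of a rank-$n$ lattice $\Lambda$ has determinant at least one, then $\rho_\sigma(\Lambda)\le\exp(C_1\sigma^{2/3}n)$ for $0<\sigma\le1$.*

*Proof.* Let $\mathcal V$ be the Voronoi cell of $\Lambda$, and put $\Phi(\Lambda)=\gamma(\mathcal V)$. By symmetry of $\mathcal V$,

$$1=\sum_{x\in\Lambda}\gamma(\mathcal V+x)\ge\rho_\sigma(\Lambda)\Phi(\Lambda).$$

We prove $\Phi(\Lambda)\ge\exp(-C_1\sigma^{2/3}n)$ by induction on $n$, with $C_1=C+1$.

Suppose first that a sublattice $\Lambda'$ with $0<\operatorname{rank}\Lambda'<n$ has determinant one. Then $\Lambda'$ is primitive, and both $\Lambda'$ and $\Lambda/\Lambda'$ satisfy the hypothesis. The product of their Voronoi cells is a fundamental domain of $\Lambda$. Since $\mathcal V$ has the largest Gaussian measure among fundamental domains, the bound follows by induction.

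In general, shrink $\Lambda$ until some nonzero sublattice has determinant one. This only decreases $\Phi$, so it remains to treat $\det\Lambda=1$. The lattices of determinant one that satisfy the hypothesis form a compact set, by Mahler's criterion. We may thus assume that $\Lambda$ minimizes the continuous function $\Phi$ on this set, and that the previous case does not apply.

For every symmetric traceless $S$, the lattice $e^{tS}\Lambda$ then stays in the set for small $t$. We have

$$\Phi(e^{tS}\Lambda)=\sigma^{-n}\int_{\mathcal V}\max_{z\in\Lambda}e^{-\pi|e^{tS}(x-z)|^2/\sigma^2}\,dx .$$

The integrand is uniformly Lipschitz in $t$. For $x$ in the interior of $\mathcal V$ and small $t$, the maximum is attained at $z=0$. By dominated convergence, $\Phi(e^{tS}\Lambda)$ and $\gamma(e^{tS}\mathcal V)$ have the same derivative at $t=0$. By minimality, it is zero.

Log-concavity and the polar decomposition now give $\gamma(\mathcal V)\ge\gamma(\mathcal C')$ for every image $\mathcal C'$ of $\mathcal V$ under $SL_n(\mathbb R)$. Take Pisier's image and $t=\sigma^{-2/3}$. The ball of radius $\sigma^{2/3}\sqrt n$ is covered by $\exp(C\sigma^{2/3}n)$ translates of $\mathcal C'$. By Anderson's inequality, each translate has measure at most $\gamma(\mathcal C')$. By Markov's inequality, the ball has measure at least $1-\sigma^{2/3}/(2\pi)\ge\exp(-\sigma^{2/3})$. The bound follows. $\square$

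Now fix

$$\sigma^{2/3}=\frac1{7(\pi+C_1)M},\qquad\varepsilon_1=\kappa\sigma^{4/3}.$$

**Lemma 5.** *For almost every $\theta$ and all large $N$, every ball of radius $\varepsilon_1\sqrt N$ in the norm $\|\cdot\|_{N,D}$ contains at most $D^{1/6}$ points of $\mathbb Z^N$.*

*Proof.* All Gaussian masses are taken in this norm. By Poisson summation, a coset of a lattice has no more mass than the lattice itself. Hence

$$\rho_{\kappa\sigma}(\mathbb Z^N-x)\le\rho_\kappa(\Gamma)\,\rho_{\kappa\sigma}(\mathbb Z^N/\Gamma)\qquad(x\in\mathbb R^N).$$

By (P2) and Lemma 4, the last factor is at most $\exp(C_1\sigma^{2/3}N)$. By (P1), Lemma 4 also applies to the scaled dual lattice $\kappa\Gamma^*$. Poisson summation and Lemma 3 then give

$$\rho_\kappa(\Gamma)=\frac{\kappa^{\operatorname{rank}\Gamma}}{\det\Gamma}\,\rho_1(\kappa\Gamma^*)\le e^{o(N)} .$$

Each point of the ball centered at $x$ contributes at least $\exp(-\pi\sigma^{2/3}N)$ to $\rho_{\kappa\sigma}(\mathbb Z^N-x)$. The number of points is therefore at most $\exp(N/(7M)+o(N))\le D^{1/6}$. $\square$

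### 3.3. Localized Reconstruction at a Fixed Noise Level

**Lemma 6.** *For almost every $\theta$ and all large $N$, every $h\in\mathcal T_M$ with $D_{N-1}\le\|h^\circ\|\le D_N$ satisfies $\mathsf d_N(h)>\varepsilon_1/2$.*

*Proof.* In this proof, constants depend only on $M$ and $A$. Let $\mathcal E_N$ be the set of $\theta$ for which the conclusion fails at $N$. Let $\mathcal G_N$ be the set of $\theta$ for which the count of Lemma 5 holds at $N$ and $\|V_{4M}^{-1}\|\le N$. Almost every $\theta$ lies in $\mathcal G_N$ for all large $N$. It thus suffices to show that the outer measures of $\mathcal E_N\cap\mathcal G_N$ are summable.

Cover $(0,2\pi)$ by $O(D^{2/3})$ intervals of length $D^{-2/3}$. Let $I$ be one that contains a point $\theta_0\in\mathcal G_N$. Form $V_N$ and the norm at $\theta_0$.

Take $\theta\in I\cap\mathcal E_N$ with witness $h$. We may assume $\hat h_0\in[0,1)$. Let $\nu=\lfloor N\hat h_0\rfloor$, and let $m_n$ be an integer nearest to $h(n\theta)$. Taylor's formula gives

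$$h^\circ(n\theta)=h^\circ(n\theta_0)+n(\theta-\theta_0)h'(n\theta_0)+O(N^2D^{-1/3}).$$

The two main terms equal $(V_Nv)_n$, where $v$ lists the real Fourier coefficients of $h^\circ$ and of $(\theta-\theta_0)h'$. So $|v|=O(D)$ and

$$\big|m-(\nu/N)\mathbf 1-V_Nv\big|\le\tfrac12\varepsilon_1\sqrt N+o(1).\tag{8}$$

For large $N$, it follows that $\|m-(\nu/N)\mathbf 1\|_{N,D}\le\varepsilon_1\sqrt N$. Since $\theta_0\in\mathcal G_N$, at most $ND^{1/6}$ pairs $(m,\nu)$ arise from the whole of $I\cap\mathcal E_N$.

Suppose that $(\theta,h)$ and $(\tilde\theta,\tilde h)$ give the same pair. The first $4M$ coordinates of (8) yield $|v-\tilde v|=O(N^{3/2})$. Thus both $h'-\tilde h'$ and $(\theta-\theta_0)h'-(\tilde\theta-\theta_0)\tilde h'$ have norm $O(N^{3/2})$, and so

$$|\theta-\tilde\theta|\,\|h'\|=O(N^{3/2}).$$

Because $\|h'\|\ge\|h^\circ\|\ge e^{-A/M}D$, each pair accounts for a set of diameter $O(N^{3/2}/D)$. The outer measure of $\mathcal E_N\cap\mathcal G_N$ is therefore

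$$O\big(D^{2/3}\cdot ND^{1/6}\cdot N^{3/2}D^{-1}\big)=O\big(N^{5/2}e^{-AN/(6M)}\big),$$

which is summable. $\square$

It remains to treat smaller amplitudes. Let $\theta/\pi$ be irrational, and let Lemma 6 hold for all $N\ge N_1$.

Suppose that $D_{N_1}<\|h^\circ\|\le D_N$. Choose $N'\in[N_1,N]$ with $D_{N'-1}\le\|h^\circ\|\le D_{N'}$. Lemma 6 applies to every translate of $h$, and hence to every block of $N'$ consecutive samples. Disjoint blocks cover at least half of the $N$ samples, so $\mathsf d_N(h)\ge\varepsilon_1/3$.

The remaining $h$, with $\hat h_0\in[0,1]$, form a compact family. By equidistribution of $n\theta$, the quantity $\mathsf d_N(h)^2$ converges uniformly on this family to the mean of $\langle h\rangle^2$. Likewise, for large $N$,

$$\frac1N\sum_{n<N}f(n\theta)^2\ge\frac14\|f\|^2\qquad(f\in\mathcal T_M).\tag{9}$$

If $h$ takes no value in $\frac12+\mathbb Z$, then $\langle h\rangle=|h-k|$ for a single integer $k$. In that case (9) gives $\mathsf d_N(h)\ge\frac12\|h-k\|$.

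Otherwise $\langle h\rangle\ge\frac14$ on a set of measure at least $1/(8M)$. To see this, put $R=\|h'\|_\infty$.

- If $R\le2M$, use the interval of length $1/(4M)$ centered at a point where $h\in\frac12+\mathbb Z$.
- If $R>2M$, Bernstein's inequality gives an interval of length $1/M$ on which $|h'|\ge R/2$. Its image has length at least $R/(2M)>1$, and at least a quarter of the image satisfies $\langle x\rangle\ge\frac14$. The preimage of that part has measure at least $1/(8M)$.

The mean of $\langle h\rangle^2$ is then at least $1/(256\pi M)$. Hence $\mathsf d_N(h)\ge1/(30\sqrt M)$ for large $N$.

Finally, choose an absolute constant $C_0$ such that, for all $M$ and $A$,

$$\varepsilon:=(2M)^{-C_0A}\le\min\{\varepsilon_1/3,\ 1/(30\sqrt M)\}.\tag{10}$$

We have proved the following.

**Theorem 2** (Separation Theorem). *For almost every $\theta$ and all integers $M,A\ge1$, there is an $N_0=N_0(\theta,M,A)$ such that for every $N\ge N_0$, inequality (9) holds and*

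$$\mathsf d_N(h)\ge\min\Big\{\varepsilon,\ \tfrac12\min_{k\in\mathbb Z}\|h-k\|\Big\}\qquad\text{for all }h\in\mathcal T_M\text{ with }\|h^\circ\|\le e^{AN/M}.$$

We call $T$ *admissible* if Theorem 2 holds for $\theta=2\pi T/\tau$. Almost every $T>0$ is admissible, whether above or below the Nyquist period.

---

**Algorithm 1:** Recovery from Noisy Modulo Samples (in units $2\lambda=1$, $\tau=2\pi$)

**Data:** $\{y_n\}_{n=0}^{N-1}$, $\theta$, $M$, $\beta$ and $\varepsilon$. For Step 4, also $K$, $\psi$ and the noise bound $\eta$.

**Result:** An estimate $\tilde g$ and spikes $\{\tilde c_k,\tilde u_k\}_{k=0}^{K-1}$.

1) Over $m\in\mathbb Z^N$ and $f\in\mathcal T_M$, minimize
$$J=\frac1N\sum_n\big(y_n+m_n-f(n\theta)\big)^2+\Big(\frac{\varepsilon}{8\beta}\Big)^2\|f\|^2 .$$
2) Set $z_n=f(n\theta)+\mathcal M_{1/2}(y_n-f(n\theta))$.
3) Let $\tilde g\in\mathcal T_M$ be the least-squares fit to $\{z_n\}$.
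4) Choose any $K$ spikes whose filtered Fourier coefficients are within $6\eta$ of those of $\tilde g$ for $j=1,\dots,2K$.

---

Suppose that $N\ge N_0$, that $3\beta\le e^{AN/M}$, and that the noise has root mean square at most $\eta\le\varepsilon/8$. The true signal and its fold counts give $J\le\varepsilon^2/32$. Any pair with $J\le\varepsilon^2/16$ has $\|f\|\le2\beta$ and $\mathsf d_N(f-g)\le3\varepsilon/8$. By Theorem 2, $\|f-g-k\|\le3\varepsilon/4$ for some integer $k$. By (10),

$$\|f-g-k\|_\infty\le\tfrac34\varepsilon\sqrt{2M+1}<\tfrac14 .$$

Hence $e_n'=z_n-g(n\theta)-k$ is congruent to $e_n$ modulo one, and $|e_n'|\le\frac34$. This implies $|e_n'|\le3\langle e_n\rangle$. Least squares is an orthogonal projection, so (9) gives $\|\tilde g-g-k\|\le6\eta$. In the original units, we obtain the main result.

**Theorem 3** (Local Reconstruction at a Fixed Noise Level). *Let $T$ be admissible, let $M,A\ge1$ be integers, and let $\varepsilon=(2M)^{-C_0A}$. Suppose that*

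$$N\ge\max\Big\{N_0,\ \frac MA\log\frac{2\beta}\lambda\Big\}\qquad\text{and}\qquad\Big(\frac1N\sum_ne_n^2\Big)^{1/2}\le\eta\le\frac{\varepsilon\lambda}4 .\tag{11}$$

*Then for every $g\in\mathcal T_M$ with $\|g\|_\infty\le\beta$, Steps 1–3 of Algorithm 1 applied to (2) give*

$$\min_{k\in\mathbb Z}\|\tilde g-g-2\lambda k\|\le6\eta .$$

A uniform $B$-bit quantizer has error at most $2^{-B}\lambda$. So any $B\ge2+C_0A\log_2(2M)$ serves *every* dynamic range. A sample replaced by an arbitrary value can be modeled with $|e_n|\le\lambda$, so (11) also allows a small fixed fraction of outliers.

Eliminating $f$ turns Step 1 into a closest vector problem in dimension $N$. The slack allowed in $J$ lets us round its data to $O(N)$ bits, and it can then be solved in time $2^{2N+o(N)}$ [24]. For the least $N$ in (11), this is at most $(\beta/\lambda)^{2M/A+o(1)}$. The exponent can be made arbitrarily small by choosing a larger fixed bit depth.

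### 3.4. A Sufficiency Condition for Recovering Spikes

Suppose that $M\ge2K$ and $\psi_{\min}=\min_{1\le j\le2K}|\hat\psi_j|>0$. Suppose also that $|u_k-u_l|\ge\Delta>0$ for $k\ne l$. Under (11), the true spikes are feasible in Step 4. For any feasible choice, the power sums $\sum_k\tilde c_k\tilde u_k^j$, $1\le j\le2K$, are within $\zeta=12\eta/\psi_{\min}$ of $\hat s_j$.

Combine these $2K$ differences using the coefficients of $u\prod_{l\ne k}(u-u_l)\prod_l(u-\tilde u_l)$. The coefficients have $\ell_1$-norm at most $2^{2K-1}$, so

$$|c_k|\,\Delta^{K-1}\prod_l|u_k-\tilde u_l|\le2^{2K-1}\zeta .\tag{12}$$

Assume that every $|c_k|$ exceeds a sufficiently large multiple of $\zeta$, depending on $K$ and $\Delta$. By (12), each of the $K$ disjoint discs of radius $\Delta/4$ about the $u_k$ contains an estimated node, and hence exactly one. Label it $\tilde u_k$. The other factors in (12) are at least $\Delta/2$, so $|c_k||u_k-\tilde u_k|=O_{K,\Delta}(\zeta)$.

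Next use the coefficients of $q(u)=u\prod_{l\ne k}(u-u_l)(u-\tilde u_l)$. This gives $|c_kq(u_k)-\tilde c_kq(\tilde u_k)|\le4^{K-1}\zeta$. We have $|q(\tilde u_k)|\ge(\Delta/2)^{2K-2}$, and $q$ is $O_K(1)$-Lipschitz on the unit disc. Hence $|c_k-\tilde c_k|=O_{K,\Delta}(\zeta)$.

**Theorem 4** (Unlimited Sampling of Sparse Signals at a Fixed Bit Depth). *Let $g=s_K*\psi$ as in (1), with $\psi$ known, $M\ge2K$, $\psi_{\min}>0$ and node separation at least $\Delta$. Assume the hypotheses of Theorem 3. There is a constant $C'=C'(K,\Delta)$ such that, if $\min_k|c_k|>C'\eta/\psi_{\min}$, the output of Algorithm 1 satisfies, after relabeling,*

$$|c_k-\tilde c_k|+|c_k|\,|u_k-\tilde u_k|\le C'\eta/\psi_{\min}\qquad(0\le k<K).$$

The bound for a weak spike is unaffected by the strength of its neighbors. A spike with amplitude of order $\lambda e^{AN/M}$ is located to within $O(e^{-AN/M})$.

### 3.5. One-Bit Sampling and Optimality

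We now combine Theorem 2 with the dithered periodic quantizer of Boufounos [13]. Let $\phi_n$ be independent, uniform on $[0,2\lambda)$ and known to the decoder. Record only the sign of $\mathcal M_\lambda(g(nT)+\phi_n)$.

Work in normalized units with $A=1$. Fix $0<\delta\le\varepsilon$ and put $\zeta=\delta^2/4$. The signals bounded by $\beta$ have a $\zeta$-net in the supremum norm with at most $(3\beta/\zeta)^{2M+1}$ points. For net points $g_1$ and $f_1$, the $n$-th signs differ with probability $2\langle(g_1-f_1)(n\theta)\rangle$. Also, $g_1(n\theta)+\phi_n$ lies within $\zeta$ of $\frac12\mathbb Z$ with probability $4\zeta$.

By Hoeffding's inequality, all the corresponding empirical frequencies are within $\zeta$ of their means, except with probability at most $4(3\beta/\zeta)^{4M+2}e^{-2\zeta^2N}$. Outside that event, each signal differs from its net point in at most $5\zeta N$ signs.

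If $g$ and $f$ have the same signs, their net points differ in at most $10\zeta N$ signs. The average of $\langle(g-f)(n\theta)\rangle$ is then at most $\frac{11}2\zeta+2\zeta$. Since $\langle x\rangle^2\le\frac12\langle x\rangle$, we get $\mathsf d_N(g-f)<\delta$, and Theorem 2 applies.

**Theorem 5** (One-Bit Unlimited Sampling). *Let $T$ be admissible and $0<\delta\le(2M)^{-C_0}$. Suppose that*

$$N\ge\max\Big\{N_0(\theta,M,1),\ C_2M\delta^{-4}\log\frac{2\beta}{\lambda\delta}\Big\},$$

*where $C_2$ is a sufficiently large absolute constant. With probability at least $1-e^{-\delta^4N/16}$ over the dither, any $f,g\in\mathcal T_M$ that are bounded by $\beta$ and have the same $N$ signs satisfy $\min_{k\in\mathbb Z}\|f-g-2\lambda k\|\le4\lambda\delta$.*

The logarithmic number of samples cannot be reduced. Take a kernel as in Theorem 4, fix $K$ distinct locations, and vary the amplitudes. The map from the amplitudes to $(\hat g_1,\dots,\hat g_K)$ is linear and injective. This yields at least $c(\beta/\lambda)^K$ signals bounded by $\beta$ that are pairwise more than $2\lambda$ apart modulo constants, with $c>0$ independent of $\beta$. Any scheme that achieves error $\lambda$ from $N$ samples of $B$ bits must distinguish them, so

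$$NB\ge K\log_2(\beta/\lambda)-O(1).$$

For $M=2K$ and large $\beta$, Theorem 3 uses $NB=O(K\log(2K)\log(\beta/\lambda))$.

Some sampling periods must also be excluded in Theorem 3. If $T/\tau$ is rational, the samples repeat, and an undithered $B$-bit converter has a bounded number of possible outputs however large $N$ is.

## 4. CONCLUSION

For periodic low-pass signals and almost every sampling period, one modulo converter with a fixed bit depth covers every dynamic range. The observation time grows only logarithmically in that range, which is the best possible order. The proof counts false fold patterns with a reverse Minkowski inequality and then excludes them by varying the sampling period.

Several limitations remain. The constant $C_0$ is far too large to suggest a practical bit depth, and the proof gives neither an explicit admissible $T$ nor a bound on $N_0$. The bounds depend on the number of harmonics $M$, so they reflect sparsity only when the filter is chosen with $M=O(K)$. The decoder is exponential in $N$. We do not know whether decoding in time polynomial in $N$ is possible, or whether the undithered bit depth can be made independent of $M$.
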